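\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Synchronization in Networks with Diffusive Time-Delayed Coupling:\\
A Short Proof by a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Murguia, Nijmeijer, and Ruths state that identical, strictly semipassive systems with exponentially convergent internal dynamics, coupled with a delay on a connected undirected graph, synchronize globally when the delay lies below a unimodal function of the coupling strength. The coupling strength must also stay below a limit, possibly infinite, set by the dissipation. We give a short, self-contained proof. On the bounded solutions defined for all time, the synchronization errors attain their maxima, and setting two derivatives to zero shows that these maxima vanish. We take the dissipation hypothesis in the form in which the original proof uses it, that is, summed over the nodes. This agrees with the node-wise form when the dissipation rate is radially unbounded. A counterexample shows that the node-wise form alone is not sufficient when the limit on the coupling strength is infinite.

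\section{Introduction}

Coupled oscillators often settle on a common motion, and it has been known since Refs.~\cite{FY,PC} that even chaotic ones can do so. In applications the coupling signals arrive late. This raises the question of how much delay a synchronized network can tolerate.

One approach to global results combines \emph{semipassivity} \cite{PGN}, which confines the solutions, with \emph{convergence} of the internal dynamics \cite{Pav}, which passes synchrony from the outputs to the full states; see Ref.~\cite{PN}. Steur and Nijmeijer \cite{SN} extended it to delayed coupling, for large coupling strength $\gamma$ and small product $\gamma\tau$ of strength and delay. The role of the topology was studied in Ref.~\cite{SMHN}. The main result of Murguia, Nijmeijer, and Ruths \cite[Theorem 1]{MNR} is that synchronization holds below the graph of a unimodal function $\tau=\varphi(\gamma)$.

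Their proof rewrites the error equation with distributed delays, diagonalizes a reduced Laplacian, and applies the Lyapunov--Razumikhin theorem. It then solves a quadratic inequality for $\tau$ and locates the critical points of the resulting radical expression. The proof given here needs none of these steps. We look only at the solutions that are bounded on the whole time axis, and evaluate the error equations where the errors are largest. This gives a condition that is linear in $\tau$, and the boundary of the region can be taken to be a parabola in $1/\gamma$. One more use of the same argument handles an unlimited range of $\gamma$. There the parabola must in general be lowered, and so must the curve of Ref.~\cite{MNR}.

One hypothesis needs care. Ref.~\cite{MNR} states a lower bound on the dissipation for each node, but uses it for the sum over the nodes. We assume it for the sum. For radially unbounded dissipation rates, as in the example of Ref.~\cite{MNR}, this makes no difference. In general it does, and the theorem can fail under the node-wise bound alone (Proposition~\ref{prop}).

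Several ingredients are borrowed. The functional in Lemma~\ref{lem1} is essentially that of Refs.~\cite{SN,MNR}. Lemma~\ref{lem2} is the standard construction of a global attractor \cite{Hale88}, and the study of synchronization through the attractor follows Hale \cite{Hale97}. Comparing delayed values with a present maximum is also the idea behind Razumikhin's method \cite{HVL}. Bounds uniform in $\gamma$, for undelayed coupling of the full state, appear in Ref.~\cite{Lazri}. From the theory of delay equations we use only existence, uniqueness, continuation, and continuous dependence of solutions \cite[Chapter 2]{HVL}.

Section~\ref{s2} fixes the terminology and Section~\ref{s3} the model. Section~\ref{s4} contains the results, Section~\ref{s5} three examples, and Section~\ref{s6} the conclusions. The proof of the theorem is completed in Appendix~\ref{a1}. It does not depend on the counterexample in Appendix~\ref{a2}.

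\section{Preliminaries}\label{s2}

We write $|\cdot|$ for the Euclidean norm, $\operatorname{col}(\cdot)$ for a stacked vector, and $y^\tau(t):=y(t-\tau)$. The state of a delay equation at time $t$ is the continuous history $x_t:=x(t+\cdot)|_{[-\tau,0]}$, and histories carry the supremum norm. A compact invariant set of histories is \emph{globally asymptotically stable} if it is Lyapunov stable and attracts every solution.

\subsection{Communication Graphs}

Our graphs are simple, undirected, and connected. They have $k\ge2$ nodes and weights $a_{ij}=a_{ji}\ge0$, normalized by $\max_i\sum_ja_{ij}=1$. The Laplacian $L:=\operatorname{diag}(\sum_ja_{ij})-(a_{ij})$ is symmetric, its kernel consists of the constant vectors, and its eigenvalues satisfy
\[
0=\lambda_1<\lambda_2\le\dots\le\lambda_k\le2 .
\]
The last bound follows from Gerschgorin's theorem. We also write $L$ for $L\otimes I_m$.

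\subsection{Semipassive Systems}

\begin{definition}[Ref.~\cite{PGN}]
A system with state $x$, input $u$, and output $y$ is \emph{strictly $\mathcal C^1$-semipassive} if there are a $\mathcal C^1$ storage function $V\ge0$ and a continuous dissipation rate $H$, positive outside some ball, such that
\begin{equation}\label{diss}
\dot V(x,u)\le y^Tu-H(x)\qquad\text{for all $x$ and $u$.}
\end{equation}
\end{definition}

\subsection{Convergent Systems}

The system $\dot\zeta=q(\zeta,y)$ satisfies the \emph{Demidovich condition} for exponential convergence \cite{Pav} if, for some $P=P^T>0$, the symmetric part of $P\,\partial q/\partial\zeta$ is negative definite uniformly in $(\zeta,y)$. We use $P^{1/2}\zeta$ as the coordinate, which affects none of our other hypotheses, so that $P=I$. Integration along a segment then gives $\alpha>0$ with
\begin{equation}\label{dem}
(\zeta-\zeta')^T\big(q(\zeta,y)-q(\zeta',y)\big)\le-\alpha|\zeta-\zeta'|^2
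\qquad\text{for all }\zeta,\zeta',y.
\end{equation}

\section{System Description and Problem Statement}\label{s3}

The network of Ref.~\cite{MNR} is
\begin{equation}\label{net}
\dot\zeta_i=q(\zeta_i,y_i),\qquad \dot y_i=a(\zeta_i,y_i)+u_i,\qquad
u_i=\gamma\sum_ja_{ij}(y_j^\tau-y_i^\tau),\qquad i=1,\dots,k.
\end{equation}
Here $x_i=\operatorname{col}(\zeta_i,y_i)\in\R^n$ and $y_i,u_i\in\R^m$, the functions $q$ and $a$ are $\mathcal C^1$, and $\gamma,\tau\ge0$. Symbols without an index denote stacked vectors, so that $u=-\gamma Ly^\tau$. We put
\[
\bV(x):=\sum_iV(x_i),\qquad \bH(x):=\sum_iH(x_i),\qquad \mu:=\gamma\lambda_k .
\]
The coupling vanishes on the \emph{synchronization manifold} $\cM:=\{x_1=\dots=x_k\}$, which is therefore invariant. We seek pairs $(\gamma,\tau)$ for which $\cM$ has a globally asymptotically stable subset, meaning a set of histories with values in $\cM$. The hypotheses are the following.

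\medskip\noindent\textbf{(H1)} Each node is strictly $\mathcal C^1$-semipassive with radially unbounded $V$, and there are $\delta,R>0$ such that
\begin{equation}\label{adm}
|x|\ge R\quad\Longrightarrow\quad\bH(x)>\delta|y|^2 .
\end{equation}
We call such a $\delta$ \emph{admissible}, and let $\bar\delta\in(0,\infty]$ be the supremum of the admissible values.

\medskip\noindent\textbf{(H2)} The internal dynamics satisfies the Demidovich condition.

\begin{remark}\label{rem}
Hypothesis (H2) is (H4.2) of Ref.~\cite{MNR}. Hypothesis (H4.1) there is printed with the node-wise bound
\begin{equation}\label{node}
H(x_i)>\delta|y_i|^2\quad\text{for large }|x_i|
\end{equation}
in place of \eqref{adm}. The proof of Lemma 1 there uses \eqref{adm}, when it infers $\dot W<0$ for large $|x|$. Taking equal $x_i$ shows that \eqref{adm} implies \eqref{node}. Conversely, suppose that $H$ is radially unbounded, as in the strongly strictly semipassive systems of Ref.~\cite{CDB}, and that \eqref{node} holds for $\delta_1$. For $\delta<\delta_1$ we have $H(x_i)-\delta|y_i|^2\ge(1-\delta/\delta_1)H(x_i)-\text{const}$, so $\delta$ is admissible. The two forms then give the same $\bar\delta$.
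\end{remark}

\section{Main Results}\label{s4}

We begin with boundedness. Let $\cB$ be the set of solutions of \eqref{net} that are defined and bounded on all of $\R$.

\begin{lemma}\label{lem1}
Assume \emph{(H1)}, let $\delta,R$ satisfy \eqref{adm}, and put $v:=\max_{|x|\le R}\bV(x)$. Suppose that
\begin{equation}\label{small}
\mu\le\delta,\qquad\mu\tau\le\tfrac12 .
\end{equation}
Then every solution exists for all $t\ge0$ and satisfies $\bV(x(t))\le2\max\{v,N_0\}$, where $N_0$ is the maximum of $\bV$ on its initial history. Every solution in $\cB$ satisfies $\bV(x(t))\le2v$.
\end{lemma}

\begin{proof}
Inequality \eqref{diss} is affine in the input, so it forces $\partial V/\partial y_i=y_i^T$. As $V\ge0$, this gives $\bV(x)\ge\frac12|y|^2$. Let
\[
W(t):=\bV(x(t))+\frac\mu2\int_{t-\tau}^t|y(s)|^2\,ds .
\]
From $y^Tu\le\frac\mu2(|y|^2+|y^\tau|^2)$ we get $\dot W\le\delta|y|^2-\bH(x)$. Hence, if $|x|\ge R$ on an interval $(s,t)$,
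\begin{equation}\label{half}
\bV(x(t))\le W(t)\le W(s)\le\bV(x(s))+\tfrac12\max_{[s-\tau,s]}\bV(x).
\end{equation}
Let $N$ be the maximum of $\bV(x)$ on an interval of existence $[-\tau,T]$. For $t\in[0,T]$, take for $s$ the last time in $[0,t]$ with $|x(s)|\le R$, or $s=0$ if there is none. Then \eqref{half} yields $N\le\max\{v,N_0\}+N/2$. This is the first bound, and it excludes blow-up.

A solution in $\cB$ visits the ball $|x|\le R$ before any time $t$. Otherwise $\dot W$ would stay below a negative constant on $(-\infty,t]$, although $W$ is bounded. With $s$ the last such visit, \eqref{half} yields $\sup\bV(x)\le v+\frac12\sup\bV(x)$.
\end{proof}

\begin{lemma}\label{lem2}
Under the conditions of Lemma~\ref{lem1}, $\cB$ is nonempty and compact for locally uniform convergence. The compact invariant set $\cA:=\{x_0:x\in\cB\}$ is globally asymptotically stable.
\end{lemma}

\begin{proof}
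Uniformly bounded solutions have uniformly bounded derivatives, and locally uniform limits of solutions are solutions. So Lemma~\ref{lem1} and the Arzel\`a--Ascoli theorem show that $\cB$ is compact. They also show that, if $x^j$ are solutions with uniformly bounded initial histories and $t_j\to\infty$, then a subsequence of $x^j(t_j+\cdot)$ converges to a member of $\cB$. Thus $\cA$ is nonempty and attracts bounded sets uniformly. It is invariant because $\cB$ is invariant under time shifts.

Given $\varepsilon>0$, all solutions starting within distance $1$ of $\cA$ are therefore within $\varepsilon$ of $\cA$ after some time $T$. By continuous dependence, those starting close enough to the compact invariant set $\cA$ are within $\varepsilon$ of it on $[0,T]$ as well.
\end{proof}

\begin{definition}
A function on an interval is \emph{unimodal} if it has a unique maximum point $\gamma^*$, is nondecreasing to the left of $\gamma^*$, and is nonincreasing to the right.
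\end{definition}

\begin{theorem}\label{thm}
Consider the network \eqref{net} on a simple, undirected, connected graph, and assume \emph{(H1)} and \emph{(H2)}. There are $\gamma'>0$ and a continuous unimodal function $\varphi:[\gamma',\infty)\to\R_{\ge0}$, positive for $\gamma'<\gamma<\bar\delta/2$, with $\varphi(\gamma')=0=\lim_{\gamma\to\infty}\varphi(\gamma)$, such that $\cM$ has a compact, globally asymptotically stable subset for every $(\gamma,\tau)$ in
\[
\cS:=\{(\gamma,\tau):\ \gamma'<\gamma<\bar\delta/2,\ \ 0\le\tau<\varphi(\gamma)\}.
\]
If $\bar\delta$ is admissible, or is replaced here by any admissible $\delta$, one can take
\begin{equation}\label{phi}
\gamma'=\frac{\ell}{\lambda_2},\qquad
\varphi(\gamma)=\varphi_\ell(\gamma):=\frac{\gamma\lambda_2-\ell}{2\gamma^2\lambda_k^2}.
\end{equation}
The constant $\ell>0$, given by \eqref{ell}, depends on the node data, $k$, and $\delta$, but not otherwise on the graph. Any larger constant also works.
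\end{theorem}

The proof is in Appendix~\ref{a1}. When $\bar\delta$ is finite, $\cS$ may be empty, as in Ref.~\cite{MNR}, and the content lies in the estimate \eqref{phi}. When $\bar\delta=\infty$, every $\gamma>\gamma'$ tolerates a positive delay.

\begin{corollary}
The function $\varphi_\ell$ has its maximum $\tau^*$ at $\gamma^*$, where
\[
\gamma^*=\frac{2\ell}{\lambda_2},\qquad
\tau^*=\frac1{8\ell}\Big(\frac{\lambda_2}{\lambda_k}\Big)^2 .
\]
\end{corollary}

\begin{proof}
As a function of $1/\gamma$, it is a concave parabola with zeros $0$ and $\lambda_2/\ell$.
\end{proof}

Two networks can be given a common $\ell$, so the comparisons of \cite[Corollary 2]{MNR} can be read off. The delay $\tau^*$ depends only on $\lambda_k/\lambda_2$, decreases strictly with it, and is largest when it equals one. The strength $\gamma^*$ decreases with $\lambda_2$. These statements concern the guaranteed region, which reaches the peak only if $\gamma^*<\delta/2$.

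\section{Examples}\label{s5}

\textbf{A. Hindmarsh--Rose Neurons.} The nodes simulated in Ref.~\cite{MNR} have internal state $(\xi,\omega)$ and obey
\[
\dot\xi=1-5y^2-\xi,\quad \dot\omega=0.005(4y+6.472-\omega),\quad
\dot y=-y^3+3y^2+\xi-\omega+3.25+u.
\]
Hypothesis (H2) holds with $P=I$. For $V=\frac12y^2+\frac1{25}\xi^2+25\omega^2$, equality holds in \eqref{diss} with
\[
H=\big(y^4+\tfrac25y^2\xi+\tfrac2{25}\xi^2+\tfrac14\omega^2\big)
-3y^3-y\xi-3.25y-\tfrac2{25}\xi-1.618\,\omega .
\]
The bracket is a positive definite form in $(y^2,\xi,\omega)$ and dominates the other terms at infinity. Hence Theorem~\ref{thm} applies with $\bar\delta=\infty$.

\medskip\noindent\textbf{B. An Unlimited Range of Coupling Strengths.} Take two nodes with $a_{12}=1$, outputs in $\mathbb C\cong\R^2$, $q=-\zeta_i$, and $a=(-|y_i|^2+\mathrm i|y_i|^4)y_i$. With $V=\frac12|x_i|^2$ and $H=|\zeta_i|^2+|y_i|^4$, both hypotheses hold and $\bar\delta=\infty$. For $\tau=\pi/(4\gamma^2)$ there is the nonsynchronous solution
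\[
\zeta_1=\zeta_2=0,\qquad y_1=-y_2=\sqrt{2\gamma}\,e^{4\mathrm i\gamma^2t}.
\]
So every valid boundary satisfies $\varphi(\gamma)\le\pi/(4\gamma^2)$. With fixed constants, both $\varphi_\ell$ and the curve of Ref.~\cite{MNR} decay like $1/\gamma$. This is why Appendix~\ref{a1} has a second case.

\medskip\noindent\textbf{C. The Node-Wise Bound.} Under \eqref{node} alone, a node near the origin can supply the energy that a distant node dissipates.

\begin{proposition}\label{prop}
There is a smooth, strictly semipassive node with radially unbounded storage function that satisfies \emph{(H2)}, satisfies \eqref{node} for every $\delta>0$, and has the following property. For $k=2$, $\tau=0$, and every rational $\gamma>0$, the network \eqref{net} has a periodic solution outside $\cM$.
\end{proposition}

For this node no function $\varphi$ that is positive on an interval can work. Thus \eqref{adm} cannot be replaced by \eqref{node} in Theorem~\ref{thm}. The construction is in Appendix~\ref{a2}.

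\section{Conclusions}\label{s6}

Under (H1) and (H2), the unimodal synchronization region comes from two inequalities, evaluated where the errors are largest on the attractor. For coupling strengths below half an admissible $\delta$, its boundary can be taken to be a parabola in $1/\gamma$, which displays the role of $\lambda_k/\lambda_2$. For unlimited coupling strengths the region still exists, but its boundary may have to decay faster.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{a1}

By Lemma~\ref{lem2}, it suffices to verify \eqref{small} for an admissible $\delta$ and to show that the solutions in $\cB$ lie in $\cM$. Under \eqref{small} we have the following \emph{maximum principle}. If $F$ is $\mathcal C^1$, then $F(x(t))$ attains a maximum over $x\in\cB$ and $t\in\R$, because $\cB$ is compact and shift invariant. At that maximum its time derivative is zero.

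Given a level $w$, choose $r$ so that $\bV(x)\le w$ implies $|x|\le r$. Let $c_0,c_1,c_2>0$ bound the norms of $\partial q/\partial y_i$, $\partial a/\partial y_i$, $\partial a/\partial\zeta_i$, respectively, on $\{|\zeta_i|\le r,\ |y_i|\le r\}$. Put
\begin{equation}\label{ell}
\ell(w):=c_1+c_0c_2/\alpha .
\end{equation}

\begin{lemma}\label{lem3}
Assume \emph{(H2)} and the conditions of Lemma~\ref{lem1}. Suppose that $\bV\le w$ along all solutions in $\cB$, and let $\ell\ge\ell(w)$. If $\gamma>\ell/\lambda_2$ and $\tau<\varphi_\ell(\gamma)$, then these solutions lie in $\cM$.
\end{lemma}

\begin{proof}
For a stacked vector $z$, let $\tilde z_i:=z_i-\frac1k\sum_jz_j$. Then
\[
\tilde z^T\tilde z'=\frac1k\sum_{i<j}(z_i-z_j)^T(z_i'-z_j').
\]
Apply \eqref{dem} and the bounds $c_0,c_1,c_2$ to each pair of nodes, and sum using the Cauchy--Schwarz inequality. With $\tilde a$ formed from $\operatorname{col}(a(x_1),\dots,a(x_k))$, we obtain along $\cB$
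\[
\tilde\zeta^T\dot{\tilde\zeta}\le-\alpha|\tilde\zeta|^2+c_0|\tilde\zeta||\tilde y|,\qquad
|\tilde a|\le c_1|\tilde y|+c_2|\tilde\zeta|,\qquad
\dot{\tilde y}=\tilde a-\gamma L\tilde y^\tau .
\]
Let $Y$ and $Z$ be the maxima of $|\tilde y|$ and $|\tilde\zeta|$ over $\cB$ and all times. At a maximum of $|\tilde\zeta|^2$, the first relation gives $Z\le c_0Y/\alpha$. The other two then give, at all times,
\[
|\tilde a|\le\ell Y,\qquad|\dot{\tilde y}|\le(\ell+\mu)Y,\qquad
|\tilde y-\tilde y^\tau|\le\tau(\ell+\mu)Y .
\]
Since $\tilde y^TL\tilde y\ge\lambda_2|\tilde y|^2$, at a maximum of $|\tilde y|^2$ we find
\begin{equation}\label{key}
0=\tilde y^T\tilde a-\gamma\tilde y^TL\tilde y+\gamma\tilde y^TL(\tilde y-\tilde y^\tau)
\le\big[\ell-\gamma\lambda_2+\mu\tau(\ell+\mu)\big]Y^2 .
\end{equation}
The bracket is negative, because $\ell<\mu$ and $2\mu^2\tau<\gamma\lambda_2-\ell$. Hence $Y=Z=0$.
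\end{proof}

Being a parabola in $1/\gamma$, the function $\varphi_\ell$ increases strictly from $0$ on $[\ell/\lambda_2,2\ell/\lambda_2]$, and then decreases strictly to $0$. It remains to choose $w$ independently of $(\gamma,\tau)$.

\medskip\noindent\textbf{Case 1: the range $\gamma<\delta/2$ with $\delta$ admissible.} This covers a largest admissible value $\delta=\bar\delta$, as in the statement of Ref.~\cite{MNR}. Take $w=2v$ from Lemma~\ref{lem1}, and $\ell\ge\ell(w)$. If $\ell/\lambda_2<\gamma<\delta/2$ and $\tau<\varphi_\ell(\gamma)$, then $\mu\le2\gamma<\delta$ and $\mu\tau<\gamma\lambda_2/(2\mu)\le\frac12$. So the three lemmas apply, which proves the theorem with \eqref{phi}.

\medskip\noindent\textbf{Case 2: $\bar\delta$ is infinite or not attained.} Fix $R_0$ with $\bH(x)>0$ for $|x|\ge R_0$, and let $w:=\max_{|x|\le R_0}\bV(x)$. Let $\delta$ be admissible, $\gamma\le\delta/2$, and $\tau\le1/(2\delta)$. Then \eqref{small} holds. Lemma~\ref{lem1} gives $|x|,|\dot x|\le M$ along $\cB$, with $M=M(\delta)\ge R_0$ independent of $(\gamma,\tau)$. At a maximum of $\bV$ we have $\dot\bV=0$, so
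\[
\bH(x)\le y^Tu\le\gamma y^TL(y-y^\tau)\le\delta M^2\tau .
\]
But $\bH$ has a positive minimum on $R_0\le|x|\le M$. Hence there is $T(\delta)\in(0,1/(2\delta)]$ such that, for $\tau\le T(\delta)$, the maximum occurs in $|x|<R_0$. Then $\bV\le w$ along $\cB$.

Put $\ell:=\ell(w)$ and $\gamma':=\ell/\lambda_2$. If $\gamma'\ge\bar\delta/2$, take $\varphi=\varphi_\ell$. Otherwise choose $0=\delta_0<\delta_1<\cdots$ tending to $\bar\delta$. Linear interpolation gives a continuous function $\psi$ on $[0,\bar\delta/2)$, strictly decreasing to $0$, with $\psi(\delta_{j-1}/2)\le T(\delta_j)$ for all $j\ge1$. Extend it by zero if $\bar\delta<\infty$, and set
\[
\varphi:=\min\{\varphi_\ell,\psi\}.
\]
This function increases until $\varphi_\ell$ peaks or meets $\psi$, and afterwards decreases strictly as long as it is positive. So it has the stated shape. If $(\gamma,\tau)\in\cS$ and $\delta_{j-1}\le2\gamma\le\delta_j$, then $\tau<T(\delta_j)$ and $\tau<\varphi_\ell(\gamma)$. The three lemmas apply with $\delta=\delta_j$. \hfill$\blacksquare$

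\begin{remark}
The quadratic form in the proof of Ref.~\cite{MNR} is negative definite when
\[
\gamma\lambda_2>\mu^2\tau+c_1(1+\mu\tau)+\big(c_0+c_2(1+\mu\tau)\big)^2/(4\alpha).
\]
For the same constants, this makes the bracket in \eqref{key} negative, by the inequality of arithmetic and geometric means. So \eqref{key} is no more conservative. Passing from it to $\varphi_\ell$ costs at most a factor of two in the delay.
\end{remark}

\subsection{Proof of Proposition~\ref{prop}}\label{a2}

Here $x=\operatorname{col}(\zeta,y)\in\R^2\times\R^2$ denotes the state of one node. Let $q(\zeta,y):=-\zeta+|y|^2y$, which satisfies (H2). Let $b:=\operatorname{col}(1,0)$ and $a_{12}=1$, and enumerate the positive rationals as $\gamma_1,\gamma_2,\dots$. We choose the periodic solutions first, then $V$, and finally $a$.

\medskip\noindent\emph{The solutions.} For $j=1,2,\dots$ in turn, put $\gamma=\gamma_j$ and choose $\varepsilon\in(0,1)$ with
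\begin{equation}\label{gain}
\frac{\gamma\varepsilon(1-\varepsilon)}{1+\gamma}-j\varepsilon^2>0 .
\end{equation}
On $[0,1]$, solve $\dot\zeta_2=-\zeta_2+\varepsilon^3b$ with $\zeta_2(0)=\operatorname{col}(0,-\rho)$. Along this arc, $|\zeta_2|>\rho/3$ and $\det(\zeta_2,\dot\zeta_2)=\varepsilon^3\rho e^{-t}>0$. So the arc extends to a smooth closed curve $\Gamma_j$ with polar equation $r=r_j(\theta)>\rho/3$. Take $\rho/3>1+\max r_{j-1}$, where $r_0\equiv3$.

Continue $\zeta_2$ to a smooth periodic parametrization of $\Gamma_j$ with positive angular velocity and period $1+\eta$. Define $y_2$ by $|y_2|^2y_2=\dot\zeta_2+\zeta_2$. The right side never vanishes, so $y_2$ is smooth, and $y_2=\varepsilon b$ on $[0,1]$. Moreover,
\[
\int_1^{1+\eta}|y_2|^3\,dt\le\operatorname{length}(\Gamma_j)+\eta\max r_j .
\]
By H\"older's inequality, $\int_1^{1+\eta}(|y_2|+|y_2|^2)\,dt\to0$ as $\eta\to0$.

Let $x_1$ be the periodic solution of the stable cascade
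\[
\dot y_1=b-y_1+\gamma(y_2-y_1),\qquad\dot\zeta_1=q(\zeta_1,y_1).
\]
By variation of constants, $y_1\to\frac{1+\gamma\varepsilon}{1+\gamma}b$ uniformly as $\eta\to0$. Put $u_2:=\gamma(y_1-y_2)$ and $p:=y_2^Tu_2-j|y_2|^2$. The mean $m_j$ of $p$ tends to the left side of \eqref{gain}. Fix $\eta$ so small that $m_j>0$ and $|y_1|<1$. Then $|\zeta_1|<1$, so $|x_1|<2$, whereas $|x_2|>4$.

\medskip\noindent\emph{The storage function.} Let $\chi_j$ be smooth and nondecreasing, equal to $0$ up to $\max r_{j-1}$ and to $1$ from $\min r_j$ on. With $\theta$ the polar angle of $\zeta$, set
\[
V:=\tfrac12|y|^2+U(\zeta),\qquad U(\zeta):=|\zeta|^2+\sum_jw_j(\theta)\chi_j(|\zeta|).
\]
Determine $w_1,w_2,\dots$ successively by requiring that, along the $j$th solution,
\[
V(x_2(t))=C_j+\int_0^t(p-m_j)\,ds .
\]
The right side is periodic, so $w_j$ is a smooth function on the circle. It is positive if $C_j$ is large. Then $V$ is smooth, nonnegative, and radially unbounded, and $\zeta^T\nabla U\ge2|\zeta|^2$.

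\medskip\noindent\emph{The vector field.} For any $a$, equality holds in \eqref{diss} with $H:=-q^T\nabla U-y^Ta$. The choice $a_0:=-|y|^2\nabla U-|x|^2y$ gives $H\ge2|\zeta|^2+|x|^2|y|^2$, which exceeds $\delta|y|^2$ when $|x|^2>\delta$.

On the embedded closed curve traced by the $j$th $x_2$, define $a_j:=\dot y_2-u_2$. There this choice gives $H=y_2^Tu_2-(p-m_j)=j|y_2|^2+m_j$. Extend $a_j$ smoothly to a neighborhood of the curve, of radius less than $\frac12$, on which still $H>j|y|^2$. These neighborhoods are disjoint, locally finite, and outside the ball $|x|\le3$.

Use smooth cutoffs, supported in these neighborhoods and in that ball, to change $a_0$ into a field $a$ that equals $a_j$ on the $j$th curve and $b-y$ on $|x|\le2$. Since $H$ is affine in $a$, for each $\delta>0$ we have $H>\delta|y|^2$ outside a compact set. So the node is strictly semipassive and satisfies \eqref{node} for every $\delta$. By construction, the $j$th pair $(x_1,x_2)$ is a periodic solution of \eqref{net} outside $\cM$, with $\gamma=\gamma_j$ and $\tau=0$. \hfill$\blacksquare$

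\end{document}
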